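\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\er}{\mathbf{r}}

\title{Dimension-free Two-Sided Bounds for Sample Covariance Operators of Stationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

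\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, all moments of the operator-norm error of the sample covariance of an arbitrary centered stationary Gaussian sequence in a separable Hilbert space. No mixing condition is imposed: the process may have long memory or a singular spectrum, and its autocovariances need not commute. The expected error is a sum of four deterministic terms, which reduces to the Koltchinskii--Lounici formula for independent data. The formula also holds for nonstationary Gaussian samples whose covariance is a sum of Kronecker products of real positive semi-definite matrices. For such samples with a common covariance, it gives matching upper and lower bounds after multiplication by an independent scalar volatility process, which may be dependent and heavy-tailed. As an application, we find the order of the error of sample autocovariance matrices of a scalar Gaussian series for every spectral measure.
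\end{abstract}

\section{Introduction}

We study how accurately a covariance is estimated from dependent data. Given centered random vectors $X_1,\dots,X_n$, the quantity of interest is
\[
\|\widehat\Sigma-\Sigma\|,\qquad \widehat\Sigma=\frac1n\sum_{t=1}^nX_tX_t^\top,\qquad\Sigma=\E\widehat\Sigma .
\]
For i.i.d.\ Gaussian vectors, Koltchinskii and Lounici \cite{KL} proved that
\begin{equation}\label{eq:KL}
\E\|\widehat\Sigma-\Sigma\|\asymp\|\Sigma\|\Big(\sqrt{\er(\Sigma)/n}+\er(\Sigma)/n\Big),\qquad\er(\Sigma)=\tr\Sigma/\|\Sigma\| .
\end{equation}
This identifies the error for each individual $\Sigma$, in any dimension.

Under dependence, the general results are upper bounds. Han and Li \cite{HL} bound the error for stationary Gaussian sequences by sums of nuclear and operator norms of the autocovariances. Nakakita, Alquier and Imaizumi \cite{NAI}, in the corrected version of their work, obtain the rate $\|\Sigma\|\sqrt{K\er(\Sigma)/n}$ when the whitened sample has log-Sobolev constant $K$ and $n\gtrsim K\er(\Sigma)$. Their paper ends by asking for lower bounds under dependence and heavy tails. For long memory, a dimension-dependent bound is given in \cite{ZKW}.

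A related literature treats structured Gaussian matrices. Lata{\l}a, van Handel and Youssef \cite{LHY} determined the expected norm of a matrix with independent Gaussian entries, and \cite{CHZ} studies the corresponding Wishart matrices. The inequalities of \cite{BBH,BKNPW} allow correlated entries. They are sharp in many models, but they involve the dimension and do not have matching lower bounds in general.

\subsection{Focus and Result}

We prove an analogue of \eqref{eq:KL} for every centered stationary Gaussian process. Let $T_u$ be the $n\times n$ covariance matrix of the scalar series $(\langle X_t,u\rangle)_{t\le n}$, let $T=(\E\langle X_s,X_t\rangle)_{s,t\le n}$, and put $S=n(\widehat\Sigma-\Sigma)$. Then
\[
\E\|S\|\asymp\|T\|+\|\E S^2\|^{1/2}+\sup_k\phi_k\sqrt{\log k}+\sup_k\chi_k\log k .
\]
Here $\phi_k$ and $\chi_k$ are the largest values of $\|T_u\|_F$ and $\|T_u\|$ over unit vectors $u$ that remain after $k-1$ optimally chosen directions are removed. The constants are universal. Thus the logarithmic loss in matrix concentration is present exactly to the extent that it is forced by one-dimensional marginals in many orthogonal directions.

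The main difficulty is that the autocovariances have no common eigenbasis, so there is no matrix with independent entries to work with. Stationarity does, however, represent the data matrix as a Gaussian series with coefficients of rank at most two. We localize such series without choosing a basis, and then pass from linear to quadratic expressions by a self-bounding argument.

\subsection{Organization}

Section~\ref{sec:setting} gives the assumptions and parameters. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them. Section~\ref{sec:proof} proves the main results, and Section~\ref{sec:concl} concludes. The proofs for Sections~\ref{sec:setting} and~\ref{sec:app} are in the appendix.

\subsection{Notation}

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ are such constants. Projections are orthogonal, and the corank of a projection is the dimension of its kernel. For a random matrix $G$, put
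\[
\|G\|_{L^q}=(\E\|G\|^q)^{1/q},\qquad\sigma(G)^2=\max\{\|\E G^\top G\|,\|\E GG^\top\|\}.
\]
A \emph{Gaussian series} is a matrix $G=\sum_{i=1}^Ng_iA_i$ with deterministic real $A_i$ and independent standard Gaussian $g_i$. For such $G$ we set
\[
\sigma_*(G)=\sup_{|c|\le1}\Big\|\sum_ic_iA_i\Big\|=\sup_{|u|,|w|\le1}\Var(w^\top Gu)^{1/2},\qquad
v(G)=\sup_{|c|\le1}\Big\|\sum_ic_iA_i\Big\|_F .
\]
The number $v(G)^2$ is the operator norm of the covariance of all entries of $G$.

\section{Dependent Gaussian Observations}\label{sec:setting}

\subsection{Setup}

Let $X_1,\dots,X_n\in\R^p$ be centered and jointly Gaussian. Write $\X=(X_1,\dots,X_n)\in\R^{p\times n}$ and $\Gamma_{st}=\E X_sX_t^\top$. We need only one of the following two conditions.

\begin{assumption}[Stationarity]\label{as:S}
$X_1,\dots,X_n$ is a segment of a stationary Gaussian sequence $(X_t)_{t\in\mathbb Z}$.
\end{assumption}

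\begin{assumption}[Sum of Kronecker products]\label{as:K}
$\Gamma_{st}=\sum_l\Theta_l(s,t)\Sigma_l$ for finitely many real positive semi-definite matrices $\Theta_l\in\R^{n\times n}$ and $\Sigma_l\in\R^{p\times p}$.
\end{assumption}

Both conditions are inherited by $P\X$ for any projection $P$. Recall that
\[
S=\X\X^\top-\E\X\X^\top,\qquad T_u=(u^\top\Gamma_{st}u)_{s,t},\qquad T=\E\X^\top\X .
\]

\begin{definition}[Error functional]
For a projection $P$, let $\phi(P)=\sup_{|u|\le1}\|T_{Pu}\|_F$ and $\chi(P)=\sup_{|u|\le1}\|T_{Pu}\|$. For $k\ge1$, let $\phi_k$ and $\chi_k$ be their infima over projections of corank less than $k$. With $\tau=\|T\|$ and $\sigma_S=\sigma(S)$, put
\[
\RR=\tau+\sigma_S+\sup_{k\ge1}\phi_k\sqrt{\log k}+\sup_{k\ge1}\chi_k\log k .
\]
\end{definition}

Wick's formula gives
\begin{equation}\label{eq:wick}
\E S^2=\sum_{s,t}\big(\tr(\Gamma_{st})\Gamma_{st}+\Gamma_{st}^2\big),\quad
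\Var(u^\top Su)=2\|T_u\|_F^2,\quad \Var(w^\top Su)\le2\tr(T_uT_w).
\end{equation}
In particular, $\chi_1\le\phi_1\le\sigma_S$ and $\sigma_S^2\le2\sup_{|u|\le1}\tr(TT_u)$. The next lemma collects the consequences of the assumptions.

\begin{lemma}\label{lem:structure}
Suppose that Assumption~\ref{as:S} or~\ref{as:K} holds.
\begin{enumerate}
\item[(i)] $\X$ has the law of a Gaussian series with coefficients of rank at most two, and $v(\X)^2\le2\tau$.
\item[(ii)] $\sum_{s,t}\|\Gamma_{st}\|_F^2\le\E\|S\|_F^2$.
\item[(iii)] Under Assumption~\ref{as:S}, $v(\X)^2\lesssim\chi_1$.
\item[(iv)] Under Assumption~\ref{as:K}, the coefficients can be taken of rank one, and $\tr(TT_u)\le\sigma_S^2|u|^2$.
\end{enumerate}
\end{lemma}

\subsection{Examples}

Assumption~\ref{as:S} covers stationary Gaussian vector autoregressions and linear hidden Markov models with no symmetry or commutation condition on their coefficients. It also covers dynamic factor models, fractional processes and processes of stacked lags.

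Assumption~\ref{as:K} holds for independent observations with arbitrary covariances, and for independent coordinates with arbitrary dependence in time. It also holds for a time-reversible stationary sequence observed at arbitrary times. Indeed, the covariance is then a mixture of Kronecker products with time kernels $\cos((s-t)\omega)$, and Carath\'eodory's theorem makes the mixture finite.

\section{Main Results}\label{sec:main}

\subsection{Result on $p$-Dimensional Matrices}

\subsubsection{Gaussian Case}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be centered and jointly Gaussian, and satisfy Assumption~\ref{as:S} or~\ref{as:K}. Then for every $q\ge1$,
\[
\|\widehat\Sigma-\Sigma\|_{L^q}\asymp\frac{\RR+\sqrt q\,\phi_1+q\,\chi_1}{n}.
\]
In particular, $\E\|\widehat\Sigma-\Sigma\|\asymp\RR/n$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
\|\widehat\Sigma-\Sigma\|\le C(\RR+\sqrt t\,\phi_1+t\chi_1)/n .
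\]
\end{theorem}

\begin{remark}[A simpler upper bound]
Successive orthogonal choices produce orthonormal $u_1,\dots,u_k$ with $\|T_{u_j}\|_F\ge\phi_k$, for $k\le p$. By \eqref{eq:wick}, $k\phi_k^2\le\E\|S\|_F^2=r\sigma_S^2$, where $r=\er(\E S^2)$. So $\chi_k\le\phi_k\le\sigma_Sk^{-1/4}$ for $k\ge r^2$, and
\[
\RR\lesssim\tau+\sigma_S+\phi_1\sqrt{\log r}+\chi_1\log r .
\]
\end{remark}

\begin{remark}[Some structure is necessary]
Let $\X=\sum_{i\le N}g_iA_i$ with anticommuting symmetric orthogonal matrices $A_i$. Then $S=(|g|^2-N)\Id$, so $\E\|S\|\asymp\sqrt N$, whereas $\tau=N$. The formula therefore fails for general jointly Gaussian samples.
\end{remark}

\subsubsection{Heavy-Tailed Case}

Assumption~\ref{as:K} is preserved when each observation is multiplied by a scalar. This gives a class of dependent, heavy-tailed models for which the question of \cite{NAI} can be answered for each distribution separately.

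\begin{corollary}\label{cor:heavy}
Let $Z_1,\dots,Z_n$ be centered and jointly Gaussian, satisfy Assumption~\ref{as:K}, and have common covariance $\Sigma$. Let $\rho\in\R^n$ be any random vector independent of $(Z_t)$ with $\E\rho_t^2=1$, and put $X_t=\rho_tZ_t$. Then
\[
\E\|\widehat\Sigma-\Sigma\|\asymp\frac{\E\,\RR(\rho)}n+\|\Sigma\|\,\E\Big|\frac1n\sum_{t=1}^n\rho_t^2-1\Big| ,
\]
where $\RR(\rho)$ is the error functional of the covariances $\rho_s\rho_t\E Z_sZ_t^\top$.
\end{corollary}

No mixing condition and no moment beyond the second is required of $\rho$.

\subsection{Result on Infinite-Dimensional Operators}

\begin{theorem}\label{thm:hilbert}
Theorem~\ref{thm:main} holds for centered jointly Gaussian vectors in a real separable Hilbert space, provided that each finite-dimensional projection of the sample satisfies Assumption~\ref{as:S} or~\ref{as:K}. In particular, it holds for every centered stationary Gaussian sequence in such a space.
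\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Effective-Rank Bounds}

Suppose that the process is stationary and $T_u\preceq K\langle u,\Sigma u\rangle\Id$ for all $u$. The log-Sobolev condition of \cite{NAI} implies this. Let $\lambda_k\le\tr\Sigma/k$ be the $k$-th largest eigenvalue of $\Sigma$. Then
\[
\tau\le K\tr\Sigma,\qquad\sigma_S^2\le2Kn\|\Sigma\|\tr\Sigma,\qquad\phi_k\le\sqrt{Kn}\,\lambda_k,\qquad\chi_k\le K\lambda_k .
\]
Hence $\RR/n\lesssim\|\Sigma\|(\sqrt{K\er(\Sigma)/n}+K\er(\Sigma)/n)$, which recovers their rate for these processes. For i.i.d.\ data, $K=1$, $\tau=\tr\Sigma$ and $\sigma_S^2\ge n\|\Sigma\|\tr\Sigma$, so we obtain \eqref{eq:KL}.

\subsection{Autocovariance Matrix Estimation}

Let $(Z_t)$ be a centered real stationary Gaussian sequence with spectral measure $F$. For $p\le n$ put $X_t=(Z_{t+1},\dots,Z_{t+p})^\top$, so that $\Sigma$ is the $p\times p$ autocovariance matrix.

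Divide the circle into $p$ equal arcs $J$ centered at the points $2\pi j/p$. Divide each $J$ into $\lceil\pi n/p\rceil$ equal arcs $I$. Set
\[
\alpha_J=n\max_{I\subset J}F(I),\qquad\beta_J=n\Big(\sum_{I\subset J}F(I)^2\Big)^{1/2},
\]
and let $(\alpha_k^*)$ and $(\beta_k^*)$ be their decreasing rearrangements.

\begin{proposition}\label{prop:auto}
For every spectral measure $F$ and all $p\le n$,
\[
\E\|\widehat\Sigma-\Sigma\|\asymp\frac pn\max_{k\le p}\Big(\beta_k^*\sqrt{\log(k+1)}+\alpha_k^*\log(k+1)\Big).
\]
\end{proposition}

For example, let $F$ have a density comparable to $|\omega|^{-2\delta}$ on $[-\pi,\pi]$. Up to constants depending on $\delta$ and on this comparison, the error is
\[
\begin{cases}
\sqrt{p\log(ep)/n}+p\log(ep)/n,&\delta=0,\\
p^{1/2+2\delta}n^{-1/2},&0<\delta<1/4,\\
p\sqrt{\log(en/p)/n},&\delta=1/4,\\
p\,n^{2\delta-1},&1/4<\delta<1/2.
\end{cases}
\]
A logarithmic factor under short memory is familiar from Xiao and Wu \cite{XW}. For white noise the log-Sobolev constant of the sample is $p$, so the bound of \cite{NAI} tends to zero only when $n\gg p^2$. The actual condition for the expected error to vanish is $n\gg p\log(ep)$.

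\section{Proofs for Main Results in Section~\ref{sec:main}}\label{sec:proof}

\subsection{Outline}

We view a Gaussian series as an operator on polynomials, following Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Section~\ref{sec:prelim} recalls this method.

Section~\ref{sec:local} replaces their variance parameter by $\sigma_*$ when the coefficients have low rank. For independent entries, Fang \cite{Fang} and Meller \cite{Meller} restrict the operator to small sets of coordinates and then compare moments of polynomials. We have no distinguished coordinates. Instead we freeze half of the indices of a polynomial and use them to select a subspace of small effective dimension. Rank-one series were also studied by chaining in \cite{vH}.

Section~\ref{sec:dim} removes the dimension by a version for subspaces of the decomposition in \cite{LHY}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.

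\subsection{Preliminary Results}\label{sec:prelim}

Besides Gaussian concentration and hypercontractivity, we use the following theorem of Adamczak, Lata{\l}a and Meller. It is \cite[Theorem 4]{ALM} applied to the array $\left(\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:ALM}
Let $a_{ij}=a_{ji}$ be finitely many elements of a normed space, and let $g_i,g_j',g_{ij}$ be independent standard Gaussian variables. For $s\ge1$,
\begin{align*}
\Big\|\sum a_{ij}g_ig_j'\Big\|_{L^s}\lesssim{}&\E\Big\|\sum a_{ij}g_ig_j'\Big\|+\E\Big\|\sum a_{ij}g_{ij}\Big\|+\sqrt s\sup_{|c|\le1}\E\Big\|\sum a_{ij}c_ig_j\Big\|\\
&+\sqrt s\sup_{\|c\|_F\le1}\Big\|\sum a_{ij}c_{ij}\Big\|+s\sup_{|c|,|c'|\le1}\Big\|\sum a_{ij}c_ic_j'\Big\| .
\end{align*}
\end{lemma}

Let $G=\sum_{i\le N}g_iA_i$. Let $\HH_m$ be the $m$-th Wiener chaos with values in the domain of $G$, with norm $\|\psi\|_2=(\E|\psi|^2)^{1/2}$. Multiplication by $g_i$ equals $\partial_i+\partial_i^*$, and $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$.

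Define the creation operator $\CC=\sum_iA_i\partial_i^*$, and let $c_m(G)$ be its norm on $\HH_m$. The operator $\sum_iA_i\partial_i$ is adjoint to the creation operator of $G^\top$, so its norm on $\HH_{m+1}$ is $c_m(G^\top)$. Put
\[
\gamma_q(G)=\max_{0\le m\le q}\max\{c_m(G),c_m(G^\top)\}.
\]
This is subadditive in $G$ and does not increase when $G$ is multiplied by deterministic contractions.

For a tuple $x=(x_1,\dots,x_N)$ of vectors, put $|x|^2=\sum_i|x_i|^2$ and
\[
B_G(x)=\sum_{i,j}\langle A_ix_j,A_jx_i\rangle,\qquad\kappa(G)^2=\sup_{|x|\le1}|B_G(x)| .
\]
The commutation relation gives
\begin{equation}\label{eq:iso}
\|\CC\psi\|_2^2=\sum_i\|A_i\psi\|_2^2+\E B_G(\nabla\psi).
\end{equation}
Parts (a) and (b) below are the argument of \cite{BKNPW}, written for rectangular matrices.

\begin{lemma}\label{lem:fock}
Let $q,m\ge1$ be integers.
\begin{enumerate}
\item[(a)] $\kappa(G)^2\le\min\{\|\E G^\top G\|,v(G)^2\}$ and $c_m(G)^2\le\|\E G^\top G\|+m\kappa(G)^2$.
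\item[(b)] If $\|U\|\le1$, then $\|GU\|_{L^{2q}}\le2\|U\|_F^{1/q}\gamma_q(G)$.
\item[(c)] $c_m(G)\lesssim\E\|G\|+\sqrt m\,\sigma_*(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|B_G(x)|\le\sum_{i,j}|A_ix_j|^2$. Also $B_G(x)=\sum M_{abc}M_{acb}$ with $M_{abc}=\sum_iA_i(a,b)x_i(c)$, and $\sum M_{abc}^2\le v(G)^2|x|^2$. The bound on $c_m$ follows from \eqref{eq:iso} and $\E|\nabla\psi|^2=m\|\psi\|_2^2$.

(b) On polynomials of degree at most $q$, multiplication by $G$ or $G^\top$ has norm at most $2\gamma_q(G)$. The number $\|GU\|^{2q}$ is at most the squared Frobenius norm of the alternating product $\cdots(GU)^\top(GU)$ with $q$ factors. Applying the factors successively to the columns of $U$ gives $\E\|GU\|^{2q}\le\|U\|_F^2(2\gamma_q(G))^{2q}$.

(c) For $\psi\in\HH_m$, the polynomial $\CC\psi$ is an orthogonal projection of $G\psi$. By H\"older's inequality and hypercontractivity,
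\[
\|\CC\psi\|_2\le\|G\|_{L^{2m+2}}\|\psi\|_{2+2/m}\le e\|G\|_{L^{2m+2}}\|\psi\|_2 .
\]
Gaussian concentration completes the proof.
\end{proof}

\subsection{Localization}\label{sec:local}

Let $\Pi_j$ be projections with $\Pi_jA_j=A_j$, and put $D_j=\sum_iA_i^\top\Pi_jA_i$. Since $\langle A_ix_j,A_jx_i\rangle=\langle\Pi_jA_ix_j,A_jx_i\rangle$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dom}
|B_G(x)|\le\|\E G^\top G\|^{1/2}\,|x|\,\Big(\sum_j|D_j^{1/2}x_j|^2\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:local}
Let $q\ge1$ be an integer and $R>0$. Suppose that, for all $j$,
\[
\sigma(G)\le R,\quad\sigma_*(G)^2\le\frac{R^2}q,\quad\|D_j\|\le\frac{R^2}q,\quad\tr D_j\le R^2,\quad\kappa(G^\top)^2\le\frac{R^2}{\sqrt q}.
\]
Then $c_m(G)\lesssim R$ for all $m\le q$.
\end{proposition}

\begin{proof}
(Step 1: freezing indices) The case $m=0$ is immediate. Let $1\le m\le q$ and $\psi\in\HH_m$ with $\|\psi\|_2=1$. We identify $\psi$ isometrically with the symmetric vector-valued tensor
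\[
\Psi_{i_1\dots i_m}=\partial_{i_1}\cdots\partial_{i_m}\psi/\sqrt{m!}.
\]
Then $\E B_G(\nabla\psi)=m\sum_IB_G((\Psi_{jI})_j)$, where $I$ runs over $(m-1)$-tuples.

Put $l=\lceil m/2\rceil$ and $k=m-l$. For each $k$-tuple $J$, let $\psi^J\in\HH_l$ have tensor $\Psi_{\cdot J}$. Then $\sum_J\|\psi^J\|_2^2=1$, and two applications of \eqref{eq:iso} give
\begin{equation}\label{eq:freeze}
\|\CC\psi\|_2^2\le R^2+\frac ml\sum_J\E B_G(\nabla\psi^J)\le R^2+2\sum_J\|\CC\psi^J\|_2^2 .
\end{equation}
With $\lambda=R^2/q$ and $J=(j_1,\dots,j_k)$, define the contractions
\[
V_J=\lambda(\lambda\Id+D_{j_1}+\dots+D_{j_k})^{-1},\qquad U_J=\Id-V_J .
\]
We estimate $\CC U_J\psi^J$ and $\CC V_J\psi^J$ separately.

(Step 2: the part of small effective dimension) We have $\|U_J\|_F^2\le\tr U_J\le kR^2/\lambda\le q^2$. By \eqref{eq:dom}, $\kappa(G)^2\le R^2/\sqrt q$. For $s=\lceil\log(eq)\rceil$, Lemma~\ref{lem:fock}(a) therefore gives
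\[
\gamma_s(G)^2\le R^2(1+s/\sqrt q)\lesssim R^2 .
\]
Part (b) of that lemma now gives $\E\|GU_J\|\lesssim R$, and part (c) gives $c_l(GU_J)\lesssim R$. Hence $\sum_J\|\CC U_J\psi^J\|_2^2\lesssim R^2$.

(Step 3: the remainder) Fix a tuple $(j_0,\dots,j_k)$. Put $M=\lambda\Id+\sum_{a=0}^kD_{j_a}$ and $M_a=M-D_{j_a}$. The resolvent identity gives
\[
D_{j_a}^{1/2}M_a^{-1}=\big(\Id+D_{j_a}^{1/2}M_a^{-1}D_{j_a}^{1/2}\big)D_{j_a}^{1/2}M^{-1}.
\]
The factor in parentheses has norm at most $2$, because $\|D_{j_a}\|\le\lambda$. Thus, for every vector $y$,
\[
\sum_{a=0}^k|\lambda D_{j_a}^{1/2}M_a^{-1}y|^2\le4\lambda^2\langle y,(M-\lambda\Id)M^{-2}y\rangle\le\lambda|y|^2 .
\]
Since $\Psi$ is symmetric, we may average over which entry of the $(k+1)$-tuple $(j,J)$ is called $j$. With $I$ running over $(l-1)$-tuples, this yields
\[
\sum_{I,j,J}|D_j^{1/2}V_J\Psi_{jIJ}|^2\le\frac\lambda{k+1}.
\]
By \eqref{eq:iso}, \eqref{eq:dom} and the Cauchy--Schwarz inequality,
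\[
\sum_J\|\CC V_J\psi^J\|_2^2\le R^2+l\sum_{I,J}B_G\big((V_J\Psi_{jIJ})_j\big)\le R^2+lR\sqrt{\frac\lambda{k+1}}\le2R^2 ,
\]
where we used $l\le k+1$ and $l\le q$. Insert Steps 2 and 3 into \eqref{eq:freeze}.
\end{proof}

Suppose that all $A_i$ have rank at most four, and let $\Pi_j$ project onto the range of $A_j$. Then $\|D_j\|\le4\sigma_*(G)^2$ and $\tr D_j\le4\sigma(G)^2$. The same holds for $G^\top$, so \eqref{eq:dom} supplies the hypothesis on $\kappa$. Applying the proposition to $G$ and $G^\top$, we obtain
\begin{equation}\label{eq:lowrank}
\gamma_q(G)\lesssim\sigma(G)+\sqrt q\,\sigma_*(G)\qquad\text{if all coefficients have rank at most four.}
\end{equation}

\subsection{Removing the Dimension}\label{sec:dim}

\begin{proposition}\label{prop:dim}
Let $G$ be a Gaussian series with $\sigma(G)\le R$. Suppose that for every integer $q\ge1$ there are projections $P_q,P_q'$, with coranks adding up to at most $16^q$, such that $\gamma_q(P_q'GP_q)\le R$. Then $\E\|G\|\lesssim R$.

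If the coefficients have rank at most four, the condition on $\gamma_q$ may be replaced by $\sigma_*(P_q'GP_q)\le R/\sqrt q$.
\end{proposition}

\begin{proof}
The last assertion follows from the first and \eqref{eq:lowrank}. Passing to $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, we may assume that $G$ is symmetric and that $P_q'=P_q$ has corank at most $16^q$.

(Step 1: nested subspaces) For $m\ge1$ put $q_m=4^{m-1}$ and $k_m=16^{q_m}$, so that $k_{m+1}=k_m^4$. Let $E_0=\{0\}$, and write $Q_m$ for the projection onto $E_m$. Let $E_{m+1}$ be spanned by $E_m$, the kernel of $P_{q_{m+1}}$, and the top $k_{m+1}$ eigenvectors of $\E[GQ_mG]$ (all of them, if there are fewer). These spaces exhaust the whole space, and $\dim E_m\le3k_m$. Since $\tr\E[GQ_mG]\le3k_mR^2$,
\begin{equation}\label{eq:far}
\|(\Id-Q_{m+1})\E[GQ_mG](\Id-Q_{m+1})\|\le3R^2k_m^{-3}.
\end{equation}
With $\Delta_m=Q_m-Q_{m-1}$, write $G=G_0+Z+Z^\top$, where
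\[
G_0=\sum_{|l-m|\le1}\Delta_lG\Delta_m,\qquad Z=\sum_m(\Id-Q_{m+1})G\Delta_m .
\]

(Step 2: neighbouring blocks) For $m\ge1$ let $G_m$ be the compression of $G$ to $E_{m+1}\ominus E_{m-1}$. Then $G_0=\sum_{m\ge1}G_m-\sum_{m\ge2}\Delta_mG\Delta_m$. Separating even and odd $m$ gives $\|G_0\|\le3\max_{m\ge1}\|G_m\|$.

For $m\ge2$, the space $E_{m+1}\ominus E_{m-1}$ lies in the range of $P_{q_{m-1}}$ and has dimension at most $3k_{m-1}^{16}$. Lemma~\ref{lem:fock}(b) gives $\|G_m\|_{L^{2q_{m-1}}}\lesssim R$. Also $\|G_1\|_{L^2}\lesssim R$, because $E_2$ has bounded dimension. Markov's inequality and a union bound over $m\ge3$ now give $\E\|G_0\|^2\lesssim R^2$.

(Step 3: distant blocks) For a unit vector $x$, \eqref{eq:far} gives
\[
\E|Z^\top x|^2=\sum_m\E|\Delta_mG(\Id-Q_{m+1})x|^2\lesssim R^2 .
\]
As $Zx=Gx-G_0x-Z^\top x$, it follows that $\|\E Z^\top Z\|\lesssim R^2$.

Choose an orthonormal basis $(e_i)$ adapted to the $\Delta_m$, and let $C_i$ be the covariance of $Ze_i$. Then $\tr C_i\le R^2$. If $\Delta_me_i=e_i$, then $\|C_i\|\le3R^2k_m^{-3}$ by \eqref{eq:far}. Since the vectors $Ze_i$ are jointly Gaussian, $\Var\langle Ze_i,Ze_j\rangle\le2\tr(C_iC_j)$. Grouping the pairs $(i,j)$ by their larger level gives
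\[
\E\|Z^\top Z-\E Z^\top Z\|_F^2\le\sum_m(3k_m)^2\cdot6R^4k_m^{-3}\lesssim R^4 .
\]
Hence $\E\|Z\|^2\lesssim R^2$.
\end{proof}

\subsection{Upper Bound (Theorem~\ref{thm:main})}\label{sec:upper}

Write $R=\RR$, which we may assume positive, and $\X=\sum_{i\le N}g_iA_i$ as in Lemma~\ref{lem:structure}. Let $\X'=\sum_ig_i'A_i$ be an independent copy, and put
\[
H_{ij}=A_iA_j^\top+A_jA_i^\top,\qquad\widetilde S=\X\X'^\top+\X'\X^\top=\sum_{i,j}g_ig_j'H_{ij}.
\]
Rotating $(\X,\X')$ by $\pi/4$ shows that $\widetilde S$ is distributed as the difference of two independent copies of $S$. Thus $\|S\|_{L^q}\le\|\widetilde S\|_{L^q}$ and $\sum_{i,j}H_{ij}^2=2\E S^2$.

For an integer $q\ge1$, intersect the optimal subspaces for $\phi_{2^q}$ and $\chi_{2^q}$. The projection $P_q$ onto the intersection satisfies
\begin{equation}\label{eq:Pq}
\operatorname{corank}P_q\le2^{q+1},\qquad\phi(P_q)\lesssim R/\sqrt q,\qquad\chi(P_q)\lesssim R/q .
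\end{equation}

\medskip\noindent
(Step 1: moments of compressions) We claim that for every projection $P$ and every $s\ge1$,
\begin{equation}\label{eq:mom}
\|P\widetilde SP\|_{L^s}\lesssim\E\|\widetilde S\|+R+\sqrt s\,\phi(P)+s\,\chi(P).
\end{equation}
Apply Lemma~\ref{lem:ALM} to $a_{ij}=PH_{ij}P$. The series $W=\sum g_{ij}H_{ij}$ has coefficients of rank at most four, and $\sigma(W)^2=2\sigma_S^2$. By \eqref{eq:wick}, $\sigma_*(PWP)\le2\phi(P)$, which bounds the fourth term of the lemma. Together with \eqref{eq:Pq} and Proposition~\ref{prop:dim}, it also gives $\E\|W\|\lesssim R$, which bounds the second term.

For $|c|\le1$ put $M=P\sum_ic_iA_i$. Then $\|M\|^2\le\chi(P)$ and $\|M\|_F^2\le v(\X)^2\le2\tau$. In particular, the supremum in the fifth term is at most $2\chi(P)$.

The expectation in the third term is at most $2\E\|G\|$, where $G=P\X M^\top$ has coefficients of rank at most two. We have
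\[
\|\E G^\top G\|\le\|MTM^\top\|\le\tau\chi(P),\qquad\|\E GG^\top\|=\sup_{|u|\le1}\tr(MT_{Pu}M^\top)\le2\tau\chi(P).
\]
The projection $P'$ onto $\{u:Pu\in\operatorname{ran}P_q\}$ has corank at most $2^{q+1}$, and
\[
\sigma_*(P'G)^2\le\chi(P_q)\|M\|^2\lesssim R\chi(P)/q .
\]
Proposition~\ref{prop:dim} gives $\E\|G\|\lesssim\sqrt{R\chi(P)}$. Since $\sqrt{sR\chi(P)}\le R+s\chi(P)$, this proves \eqref{eq:mom}.

\medskip\noindent
(Step 2: the conditional variance) Define $Y_i:\R^p\to(\R^p)^N$ by $Y_iu=(H_{ij}u)_j$, and let $Y=Y(g)=\sum_ig_iY_i$. We claim that
\begin{equation}\label{eq:Y}
\E\|Y\|\lesssim R .
\end{equation}
First, $\|\E Y^\top Y\|=2\sigma_S^2$, and $\|\E YY^\top\|^{1/2}$ is the norm of the block matrix $(H_{ij})_{i,j}$. The block matrix $(A_iA_j^\top)_{i,j}$ has norm $\tau$. The block matrix $(A_jA_i^\top)_{i,j}$ has norm $\kappa(\X^\top)^2\le v(\X)^2\le2\tau$. Hence $\sigma(Y)\lesssim R$.

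To verify the other hypothesis of Proposition~\ref{prop:dim}, fix $q$. Let $\bar P$ act as $P_q$ on each component of $(\R^p)^N$, and put $Y'=(\Id-\bar P)Y$. Then $\E\|Y'\|_F^2\le2^{q+2}\sigma_S^2$. Define two projections:
\begin{itemize}
\item $Q$ projects onto the vectors of $\operatorname{ran}P_q$ that are orthogonal to the top $q2^{q+1}$ eigenvectors of $\E Y'^\top Y'$;
\item $Q'$ projects onto the orthogonal complement of the top $q2^{q+1}$ eigenvectors of $\E Y'Y'^\top$.
\end{itemize}
Their coranks add up to at most $(1+2q)2^{q+1}\le16^q$. Moreover $\sigma(Q'Y'Q)^2\le2\sigma_S^2/q$, so $\gamma_q(Q'Y'Q)\le2\sigma_S$ by Lemma~\ref{lem:fock}(a).

Since $Q'YQ=Q'Y'Q+Q'(\bar PYP_q)Q$, it remains to show that $\gamma_q(\bar PYP_q)\lesssim R$. The series $\bar PYP_q$ is the series $Y$ associated with the sample $P_q\X$. For the rest of this step we therefore replace $\X$ by $P_q\X$. Now
\[
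\tau,\sigma_S\le R,\qquad\phi_1\lesssim R/\sqrt q,\qquad\chi_1\lesssim R/q,
\]
and we must prove $\gamma_q(Y)\lesssim R$.

\emph{Under Assumption~\ref{as:S}.} For $|c|\le1$ and $M=\sum_ic_iA_i$, Lemma~\ref{lem:structure}(iii) gives
\[
\Big\|\sum_ic_iY_i\Big\|_F^2\le4\sum_j\|MA_j^\top\|_F^2=4\tr(MTM^\top)\le4\tau v(\X)^2\lesssim R^2/q .
\]
So $v(Y)^2\lesssim R^2/q$, and Lemma~\ref{lem:fock}(a) applies.

\emph{Under Assumption~\ref{as:K}.} Write $A_i=a_ib_i^\top$ with $|a_i|=1$. Then $T=\sum_ib_ib_i^\top$ and $T_u=\sum_i\langle a_i,u\rangle^2b_ib_i^\top$. Decompose
\[
Y=\Lambda\X^\top+G,\qquad\Lambda b=(A_jb)_j,\qquad Gu=(\X A_j^\top u)_j .
\]
Since $\Lambda^\top\Lambda=T$, the series $\Lambda\X^\top$ has $\sigma\le\max\{\sigma_S,\tau\}$ and $\sigma_*^2\le\tau\chi_1$. Its coefficients have rank one, so \eqref{eq:lowrank} gives $\gamma_q(\Lambda\X^\top)\lesssim R$.

The coefficients of $G$ are $K_iu=(\langle b_i,b_j\rangle\langle a_j,u\rangle a_i)_j$, and $|K_iu|^2=b_i^\top T_ub_i$. Lemma~\ref{lem:structure}(iv) gives $\|\E G^\top G\|\le R^2$. Let $\Pi_l$ act as $a_la_l^\top$ on each component. Then $\Pi_lK_l=K_l$, and $D_l=\sum_iK_i^\top\Pi_lK_i$ satisfies $u^\top D_lu=\tr(T_{a_l}T_u)$. Therefore
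\[
\|D_l\|\le\phi_1^2\lesssim R^2/q,\qquad\tr D_l=\tr(T_{a_l}T)\le R^2 .
\]
For unit vectors $u$ and $w=(w_j)_j$, the Cauchy--Schwarz inequality gives
\[
\sum_i\langle w,K_iu\rangle^2\le\sum_{i,j}\langle w_j,a_i\rangle^2b_i^\top T_ub_i=\sum_j\tr(T_{w_j}T_u)\le\phi_1^2 .
\]
So $\sigma_*(G)^2\lesssim R^2/q$.

Finally, every matrix $K_i^\top K_l=\langle a_i,a_l\rangle\sum_j\langle b_i,b_j\rangle\langle b_l,b_j\rangle a_ja_j^\top$ is symmetric. Hence
\begin{equation}\label{eq:sym}
B_G(x)=\Big|\sum_iK_ix_i\Big|^2 .
\end{equation}
By Lemma~\ref{lem:fock}(a), \eqref{eq:sym} and \eqref{eq:dom},
\[
\kappa(G^\top)^2\le\|\E GG^\top\|=\kappa(G)^2\lesssim R^2/\sqrt q .
\]
Proposition~\ref{prop:local}, with $q+1$ and $CR$ in place of $q$ and $R$, gives $c_m(G)\lesssim R$ for $m\le q+1$. By \eqref{eq:sym} and \eqref{eq:iso}, $\|\sum_iK_i\partial_i\psi\|_2\le\|\CC\psi\|_2$, so $c_m(G^\top)\le c_{m+1}(G)$. Thus $\gamma_q(G)\lesssim R$, and \eqref{eq:Y} is proved.

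\medskip\noindent
(Step 3: self-bounding) Return to the original sample. Given $g'$, the matrix
\[
\widetilde S=\sum_ig_i(A_i\X'^\top+\X'A_i^\top)
\]
is a Gaussian series with coefficients of rank at most four. Its parameter $\sigma$ equals $\|Y(g')\|$. The parameter $\sigma_*$ of $P_q\widetilde SP_q$ equals
\[
w_q(g')=\sup_{|c|\le1}\Big\|\sum_{i,j}c_ig_j'P_qH_{ij}P_q\Big\| .
\]
Applying Proposition~\ref{prop:dim} conditionally, and then \eqref{eq:Y}, we get
\[
\E\|\widetilde S\|\lesssim R+\E\sup_q\sqrt q\,w_q .
\]
The function $w_q$ has Lipschitz constant at most $2\chi(P_q)\lesssim R/q$. So
\[
\mathbb P\big(\sqrt q(w_q-\E w_q)>tR\big)\le e^{-cqt^2},
\]
and a union bound gives $\E\sup_q\sqrt q\,w_q\le CR+\sup_q\sqrt q\,\E w_q$.

Every Gaussian series satisfies $\|G\|_{L^s}\gtrsim\sqrt s\,\sigma_*(G)$. Use this conditionally on $g'$, with $s=Lq$ and $L\ge1$. By \eqref{eq:mom} and \eqref{eq:Pq},
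\[
\sqrt{Lq}\,\E w_q\lesssim\|P_q\widetilde SP_q\|_{L^{Lq}}\lesssim\E\|\widetilde S\|+LR .
\]
Consequently
\[
\E\|\widetilde S\|\le CL^{-1/2}\,\E\|\widetilde S\|+C\sqrt L\,R ,
\]
with $C\ge1$ independent of $L$. Taking $L=4C^2$ gives $\E\|\widetilde S\|\lesssim R$. The upper bound on all moments is now \eqref{eq:mom} with $P=\Id$, and the tail bound follows from Markov's inequality.\qed

\subsection{Lower Bound (Theorem~\ref{thm:main})}\label{sec:lower}

By hypercontractivity, $\sigma_S\le\|S\|_{L^2}\lesssim\E\|S\|$. The moment formula for scalar Gaussian quadratic forms \cite[eq.~(2)]{ALM} gives $\|u^\top Su\|_{L^q}\asymp\sqrt q\|T_u\|_F+q\|T_u\|$. Hence $\|S\|_{L^q}\gtrsim\sqrt q\,\phi_1+q\chi_1$. It remains to bound the other three terms of $\RR$ by $C\E\|S\|$.

\medskip\noindent
(Step 1: the term $\tau$) Let $b$ be a unit vector with $Tb=\tau b$. Put $z=\X b$ and $C_t=\E zX_t^\top$. Then $\E|z|^2=\tau$, and Wick's formula gives
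\[
\tau^2+\sum_t\tr(C_t^2)=\E[z^\top Sz]\le\|S\|_{L^2}(\E|z|^4)^{1/2}\lesssim\tau\,\E\|S\| .
\]
Under Assumption~\ref{as:K}, each $C_t$ is symmetric, so the sum is nonnegative. Under Assumption~\ref{as:S}, its absolute value is at most
\[
\sum_t\|C_t\|_F^2\le v(\X)^2\,\E|z|^2\lesssim\chi_1\tau\le\sigma_S\tau .
\]
In both cases $\tau\lesssim\E\|S\|$.

\medskip\noindent
(Step 2: the logarithmic terms) We show that all orthonormal $u_1,\dots,u_k$ satisfy
\begin{equation}\label{eq:sud}
\E\|S\|\gtrsim\sqrt{\log k}\,\min_j\|T_{u_j}\|_F+\log k\,\min_j\|T_{u_j}\| .
\end{equation}
This suffices: for $k\le p$, successive orthogonal choices give a family with all $\|T_{u_j}\|_F\ge\phi_k$, and another with all $\|T_{u_j}\|\ge\chi_k$.

Let $k\ge2$ and $\xi_j=\X^\top u_j$. Apply Lemma~\ref{lem:structure}(ii) to the projection of the sample onto the span of the $u_j$. It gives
\[
\sum_{i,j}\|\E\xi_i\xi_j^\top\|_F^2\le k\sigma_S^2 .
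\]
Put $m=\lceil k^{1/3}\rceil$. By averaging over subsets of size $m$ and relabelling, we may assume that $\xi=(\xi_1,\dots,\xi_m)$ has covariance $\Omega+\Delta$, where
\[
\Omega=\operatorname{diag}(T_{u_1},\dots,T_{u_m}),\qquad\|\Omega\|_F^2\le m\sigma_S^2,\qquad\|\Delta\|_F^2\le m^2\sigma_S^2/k .
\]

Let $\eta$ be an independent centered Gaussian vector whose covariance is the negative part $\Delta_-$ of $\Delta$. For a random vector $y=(y_1,\dots,y_m)$, write $Q_j(y)=|y_j|^2-\E|y_j|^2$. Then
\[
Q_j(\xi+\eta)=u_j^\top Su_j+2\langle\xi_j,\eta_j\rangle+Q_j(\eta).
\]
Since $m^3\le8k$,
\[
\sum_j\E\big(2\langle\xi_j,\eta_j\rangle+Q_j(\eta)\big)^2\le4\|\Omega\|_F\|\Delta\|_F+2\|\Delta\|_F^2\lesssim\sigma_S^2 .
\]
The covariance of $\xi+\eta$ dominates $\Omega$. For $\xi^0\sim N(0,\Omega)$, Jensen's inequality therefore gives
\[
\E\max_j|Q_j(\xi^0)|\le\E\max_j|Q_j(\xi+\eta)|\le\E\|S\|+C\sigma_S\lesssim\E\|S\| .
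\]

Let $\lambda_{jl}$ be the eigenvalues of $T_{u_j}$. By symmetrization, the left side is at least
\[
\E\max_{j\le m}\Big|\sum_l\lambda_{jl}g_{jl}g_{jl}'\Big| ,
\]
with all Gaussian variables independent. Replacing $g'_{jl}$ by $|g'_{jl}|$ does not change the law. Averaging these factors gives the lower bound $c\sqrt{\log m}\min_j\|T_{u_j}\|_F$. Alternatively, average out all terms except that of the largest eigenvalue for each $j$. As $\E\max_{j\le m}|g_jg_j'|\gtrsim\log m$, this gives the lower bound $c\log m\min_j\|T_{u_j}\|$. Both together prove \eqref{eq:sud}.\qed

\subsection{Heavy-Tailed Case (Corollary~\ref{cor:heavy})}

Write $\widehat\Sigma-\Sigma=U+V$, where
\[
V=\E[\widehat\Sigma-\Sigma\mid\rho]=\Big(\frac1n\sum_t\rho_t^2-1\Big)\Sigma .
\]
Jensen's inequality gives $\E\|V\|\le\E\|U+V\|$, so $\E\|U+V\|\asymp\E\|U\|+\E\|V\|$. Given $\rho$, the sample is Gaussian and satisfies Assumption~\ref{as:K}. Theorem~\ref{thm:main} gives $\E[\|U\|\mid\rho]\asymp\RR(\rho)/n$.\qed

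\subsection{Infinite-Dimensional Case (Theorem~\ref{thm:hilbert})}

Let finite-rank projections $P_m$ increase to the identity. Then $\|P_mSP_m\|\uparrow\|S\|$. Projecting the sample does not increase any of $\tau,\sigma_S,\phi_k,\chi_k$, so the upper bound follows by monotone convergence.

For the lower bound, the parameters $\tau,\sigma_S,\phi_1,\chi_1$ of $P_m\X$ converge to those of $\X$. The two suprema are handled by \eqref{eq:sud}, applied to the projection onto the span of a finite orthonormal family.\qed

\section{Conclusion}\label{sec:concl}

We found the order of the operator-norm error of the sample covariance for every centered stationary Gaussian sequence and for Gaussian samples satisfying Assumption~\ref{as:K}. The result is dimension-free and holds for each process and each sample size.

The constants produced by the proof are large, and we have not tried to optimize them. The heavy-tailed result requires conditional Gaussianity and Assumption~\ref{as:K}. We do not obtain a two-sided formula for general nonlinear causal Bernoulli shifts.

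\appendix
\section{Proofs for the Setup and Applications}

For a measure $\mu$ on the circle with values in the Hermitian positive semi-definite matrices, put $\TT[\mu]=(\int e^{i(s-t)\omega}d\mu)_{s,t\le n}$. Partition the circle into equal arcs $I$ of length between $1/n$ and $2/n$. We first show that
\begin{equation}\label{eq:sieve}
\|\TT[\mu]\|\asymp n\max_I\|\mu(I)\| .
\end{equation}
The quadratic form of $\TT[\mu]$ at $(x_t)$ is $\int x(\omega)^*\mu(d\omega)x(\omega)$, where $x(\omega)=\sum_tx_te^{-it\omega}$. For the lower bound take $x_t=e^{it\omega_0}y$ with $\omega_0\in I$, and use $|\sum_te^{it\theta}|\ge n\cos1$ for $|\theta|\le2/n$.

The upper bound follows Gallagher's proof of the large sieve \cite{Gal}. On $I$ write $x(\omega)=x(\omega_0)+\int_{\omega_0}^\omega x'$. Apply Minkowski's inequality in $L^2(I,\mu)$ and average over $\omega_0\in I$ to get
\begin{equation}\label{eq:gal}
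\int_Ix^*\,d\mu\,x\le2\|\mu(I)\|\Big(\frac1{|I|}\int_I|x|^2+|I|\int_I|x'|^2\Big).
\end{equation}
Summing over $I$ and using Parseval's identity proves \eqref{eq:sieve}.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Under Assumption~\ref{as:S}, $\Gamma_{st}=\int e^{i(s-t)\omega}dF$ for a matrix spectral measure $F$. The set $\{aa^*\otimes bb^*:|a|=|b|=1\}$ is compact. By Carath\'eodory's theorem, there are finitely many $a_l\in\mathbb C^p$ and $b_l\in\mathbb C^n$ with
\[
\Gamma_{st}=\sum_lb_l(s)\overline{b_l(t)}\,a_la_l^* .
\]
Under Assumption~\ref{as:K}, diagonalization gives such a representation with real vectors.

(i) Since $\Gamma_{st}$ is real, the series with coefficients $\operatorname{Re}(a_lb_l^\top)$ and $\operatorname{Im}(a_lb_l^\top)$ has the covariance of $\X$. These coefficients $A_i$ have rank at most two. Hence, for every matrix $M$,
\[
\sum_i\tr(A_iM^\top)^2\le2\sum_i\|A_iM^\top\|_F^2=2\tr(MTM^\top)\le2\tau\|M\|_F^2 .
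\]

(ii) The representation gives
\begin{gather*}
\sum_{s,t}\|\Gamma_{st}\|_F^2=\sum_{l,m}|a_l^*a_m|^2|b_l^*b_m|^2\le\sum_{l,m}|a_l|^2|a_m|^2|b_l^*b_m|^2=\sum_{s,t}(\tr\Gamma_{st})^2,\\
\sum_{s,t}\tr(\Gamma_{st}^2)=\sum_{l,m}|a_l^*a_m|^2|b_l^\top b_m|^2\ge0 .
\end{gather*}
Now take the trace in \eqref{eq:wick}.

(iii) We have $v(\X)^2=\|\TT[F]\|$ and $T_u=\TT[u^\top Fu]$. Splitting a complex vector into real and imaginary parts shows that $\|F(I)\|\le2\sup u^\top F(I)u$, with the supremum over real unit vectors. Apply \eqref{eq:sieve} to both measures.

(iv) The coefficients $a_lb_l^\top$ are real. Each $\Gamma_{st}$ is symmetric, so $\Gamma_{st}^2\succeq0$, and \eqref{eq:wick} gives $\tr(TT_u)\le u^\top\E S^2u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
For scalar measures,
\[
\tr(\TT[\mu]\TT[\nu])=\iint\Big|\sum_{t\le n}e^{it(\omega-\omega')}\Big|^2d\mu(\omega)\,d\nu(\omega').
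\]
The kernel is at least $cn^2$ when both points lie in one arc $I$. It is at most $Cn^2/(1+j^2)$ when they lie $j$ such arcs apart. Let $F_J$ be the restriction of $F$ to $J$. These bounds, the Cauchy--Schwarz inequality and \eqref{eq:sieve} give
\[
\|\TT[F_J]\|\asymp\alpha_J,\qquad\|\TT[F_J]\|_F\asymp\beta_J,\qquad\tr(\TT[F]\TT[F_J])\lesssim(\beta_1^*)^2 .
\]
With $\hat u(\omega)=\sum_{l\le p}u_le^{il\omega}$, we have $T_u=\TT[|\hat u|^2F]$ and $T=p\TT[F]$.

(Upper bound) For $|u|\le1$ put $h_J=\sup_J|\hat u|^2$. Inequality \eqref{eq:gal} for point masses on the arcs $J$ gives $\sum_Jh_J\lesssim p$. Also $T_u\preceq\sum_Jh_J\TT[F_J]$. Hence $\sigma_S\lesssim p\beta_1^*$, while $\tau\lesssim p\alpha_1^*$ by \eqref{eq:sieve}.

Now require $\hat u$ to vanish to order $k$ at the centers of the $k$ arcs with the largest $\beta_J$. This imposes at most $2k^2$ real linear conditions. On these arcs, Taylor's theorem gives $h_J\le p(\pi^k/k!)^2$. Therefore
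\[
\phi_{2k^2+1}\lesssim p\beta_k^*+p\beta_1^*\,k(\pi^k/k!)^2 .
\]
The same bound holds with $\chi,\alpha$ in place of $\phi,\beta$. Since $\phi_k$ and $\chi_k$ are nonincreasing, the upper bound follows from Theorem~\ref{thm:main}.

(Lower bound) Let $\omega_J$ be the center of $J$ and $f=(e^{-il\omega_J}/\sqrt p)_{l\le p}$. Then $|\hat f|^2\ge4p/\pi^2$ on $J$, so
\[
T_{\operatorname{Re}f}+T_{\operatorname{Im}f}\succeq cp\,\TT[F_J].
\]
After normalization, one of $\operatorname{Re}f,\operatorname{Im}f$ satisfies $\|T_u\|_F\gtrsim p\beta_J$, and one satisfies $\|T_u\|\gtrsim p\alpha_J$. Vectors from different arcs are orthogonal unless the centers are opposite in sign modulo $2\pi$. So any $k$ arcs yield at least $k/2$ orthonormal vectors. Apply \eqref{eq:sud} for $k\ge3$, and $\chi_1\le\phi_1\lesssim\E\|S\|$ for $k\le2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALM} R.~Adamczak, R.~Lata{\l}a and R.~Meller. Hanson--Wright inequality in Banach spaces. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020). arXiv:1811.00353.
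\bibitem{BBH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982 (2026).
\bibitem{CHZ} T.~T. Cai, R.~Han and A.~R. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. \emph{Electron. J. Probab.} 27 (2022).
\bibitem{Fang} Y.~Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint (2026), as described in \cite{Meller}.
\bibitem{Gal} P.~X. Gallagher. The large sieve. \emph{Mathematika} 14 (1967).
\bibitem{HL} F.~Han and Y.~Li. Moment bounds for large autocovariance matrices under dependence. \emph{J. Theoret. Probab.} 33 (2020). arXiv:1809.08760.
\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23 (2017).
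\bibitem{LHY} R.~Lata{\l}a, R.~van Handel and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214 (2018).
\bibitem{Meller} R.~Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522 (2026).
\bibitem{NAI} S.~Nakakita, P.~Alquier and M.~Imaizumi. Dimension-free bounds for sums of dependent matrices and operators with heavy-tailed distributions. \emph{Electron. J. Stat.} 18 (2024). With corrigendum, arXiv:2210.09756.
\bibitem{vH} R.~van Handel. Chaining, interpolation and convexity II: the contraction principle. \emph{Ann. Probab.} 46 (2018).
\bibitem{XW} H.~Xiao and W.~B. Wu. Covariance matrix estimation for stationary time series. \emph{Ann. Statist.} 40 (2012).
\bibitem{ZKW} P.~S. Zhai, M.~Kolar and W.~B. Wu. Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219 (2026).
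\end{thebibliography}

\end{document}
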